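\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Vl}{V_{\mathrm{lower}}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

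\title{Duality Gap Estimates for Drift Control via an Entropy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual approach to stochastic control turns an approximation of $\sigma^\top\nabla_xV$ into a lower bound on the optimal value. We study how accurate this approximation has to be. For a $d$-dimensional diffusion with controlled drift bounded by $\beta$ and an uncontrolled, $L$-Lipschitz, possibly degenerate diffusion coefficient, we prove that a perturbation of the martingale integrand changes the dual bound by at most $CT(\sqrt{d\beta}+dL)$ times its norm in the Besov space $B^{1/2}_{\infty,4/3}$. Here $T$ is the horizon and $C$ is universal. For additive noise and controls acting in every direction, this regularity condition is necessary and the factor $T\sqrt{d\beta}$ is optimal. In particular, smooth errors that tend to zero in $C^{1/2}$ can send the dual bound to $-\infty$. With additive noise, quadratic control cost and a smooth value function with Lipschitz gradient, we identify the worst duality gap for every concave modulus of continuity of the error, up to constants independent of the dimension. We also show by example that exponentially small mean-square error does not ensure a tight bound. The upper bounds follow from an entropy inequality for the conditional law of an anticipatively chosen trajectory.
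\end{abstract}

\section{Introduction}

Neural network solvers produce policies for stochastic control problems in high dimension. Simulating such a policy gives an upper bound on the optimal cost, and martingale duality~\cite{DB,Rogers07,BSS} gives a lower bound. For a state process $\dd X^u_t=b(X^u_t,u_t)\,\dd t+\sigma(X_t^u)\,\dd W_t$ in $\R^d$ and a vector field $z$, the lower bound is
\begin{equation}\label{eq:intro-dual}
\Vl(z)=\bE\left[\inf_u\left\{\int_0^T r(X_t^u,u_t)\,\dd t+g(X_T^u)-\int_0^T z(t,X_t^u)\cdot\dd W_t\right\}\right],
\end{equation}
where the control is chosen with knowledge of the whole Brownian path. If the value function $V$ is smooth, the bound is exact for $z^*=\sigma^\top\nabla_xV$.

Lauri\`ere and Yang~\cite{LY} take for $z$ the network trained by a primal method, and propose algorithms for the inner problem in~\eqref{eq:intro-dual}. They use the distance between the two bounds as an indicator of accuracy, and observe that it widens with $d$. Their method raises a basic question. \emph{In which norm must $z$ approximate $z^*$ for the lower bound to be tight, and does the required accuracy deteriorate exponentially with the dimension or the horizon?}

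For optimal stopping, Doob's inequality settles the question: the gap is at most twice the $L^2$ error of the martingale. For control, the error $\zeta=z-z^*$ is integrated along an infinite-dimensional family of trajectories, and the controller selects one after seeing the noise. We prove the following substitute for Doob's inequality. If $|b|\le\beta$ and $\sigma$ is $L$-Lipschitz, then
\begin{equation}\label{eq:intro-main}
\bE\left[\sup_u\int_0^T\zeta(t,X_t^u)\cdot\dd W_t\right]
\le CT\big(\sqrt{d\beta}+dL\big)\left[\sup|\zeta|+\left(\int_0^1\Big(\frac{\mu_\zeta(h)}{\sqrt h}\Big)^{4/3}\frac{\dd h}{h}\right)^{3/4}\right],
\end{equation}
where $\mu_\zeta$ is the spatial modulus of continuity of $\zeta$ and $C$ is universal. The bracket is the norm of the Besov space $B^{1/2}_{\infty,4/3}$.

\vskip 2pt
\noindent\textbf{Related works.}
Duality for optimal stopping is due to~\cite{Rogers02,HK}, and an $L^2$ error analysis is given in~\cite{BBS}. For Markov decision processes, Belomestny and Schoenmakers~\cite{BS} prove gap estimates that grow polynomially with the number of periods. In continuous time, strong duality is established in~\cite{DFG,HLR} and extended in~\cite{BdF,BDFF}. The estimate available there concerns fields $z=\sigma^\top\nabla_xf$: It\^o's formula bounds the gap by the supremum of the Hamilton--Jacobi--Bellman (HJB) residual of $f$, as in the proof of duality in~\cite{DFG}. See~\cite{ACLLS} for residual bounds under uncertain volatility. Such estimates need a potential $f$, and they involve $\partial_tf$ and a full derivative of $z$. The rough path treatment of the inner problem in~\cite{DFG} needs more than two derivatives of $\sigma$. We know of no earlier estimate in terms of $z-z^*$ alone with explicit dependence on $d$ and $T$.

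The exponents in~\eqref{eq:intro-main} have precedents. H\"older regularity above $1/2$ is what nonlinear Young integration requires along Lipschitz paths~\cite{CG}. The exponent $3/4$ is that of the Leighton--Shor matching theorem~\cite{LS}, which Talagrand derived by chaining on ellipsoids~\cite{Talagrand}. It reappears in the random field Ising model~\cite{DW} and for minimizing curves in a Brownian potential~\cite{OPW}; see also~\cite{DEP}. Our lower bound adapts the scale-by-scale construction of~\cite{DW,OPW}. Our upper bound needs a different argument, because with multiplicative noise the distance between two trajectories can have log-normal tails. It combines the information drift of an enlarged filtration~\cite{ADI}, information-theoretic chaining~\cite{AAV,ZTL} (see also~\cite{Liu,Zadik}), the variance identity of stochastic localization~\cite{Eldan}, and a cancellation analogous to the commutator estimates of~\cite{DL,LL}.

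\vskip 2pt
\noindent\textbf{Main contributions.}
Theorem~\ref{thm:main} proves~\eqref{eq:intro-main} under the basic Lipschitz and boundedness assumptions of~\cite{LY}. It requires no ellipticity, no convexity and no gradient structure of $z$. When $V$ is smooth, it bounds the duality gap with a constant that is at most linear in $d$ and in $T$.

We then show that the norm is the right one. For constant $\sigma$, smooth $V$ and bounded controls acting in every direction, uniform convergence of the integrands with a common modulus of continuity guarantees convergence of the dual bounds if and only if the integral in~\eqref{eq:intro-main} is finite for that modulus. The factor $T\sqrt{d\beta}$ is optimal (Theorem~\ref{thm:sharp}).

For constant $\sigma$, quadratic control cost and a smooth $V$ with Lipschitz gradient, Theorem~\ref{thm:quad} determines the worst gap for every concave modulus. On the linear quadratic benchmark of~\cite{LY}, a $\Lambda$-Lipschitz error of small size $\delta$ costs at most $\delta^2/2$ in the upper bound, but can cost a multiple of $(d\Lambda\delta)^{2/3}$ in the lower bound. Finally, Proposition~\ref{prop:L2} shows that no polynomial estimate holds in terms of the mean-square error.

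All results concern the exact value of the inner problem. We do not analyze its discretization or the algorithms that solve it, and we do not claim that the term $dL$ is optimal.

\vskip 2pt
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:problem} defines the dual bound and the norms. Section~\ref{sec:upper} proves the maximal inequality. Section~\ref{sec:lower} contains the lower bounds and the quadratic case. Section~\ref{sec:examples} gives three examples, and Section~\ref{sec:conclusion} concludes.

\section{Dual bounds for stochastic control problems}\label{sec:problem}

Let $W$ be an $m$-dimensional Brownian motion on $(\Omega,\mathcal F,\bP)$ with augmented natural filtration $(\mathcal F_t)$. Let $U\subset\R^k$ be nonempty, let $\mathcal U$ be the set of progressively measurable $U$-valued processes, and let $\mathbb U\subset\mathcal U$ consist of the deterministic ones. The state and the cost are
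\[
\dd X_t^u=b(X_t^u,u_t)\,\dd t+\sigma(X_t^u)\,\dd W_t,\quad X_0^u=x_0\in\R^d,\qquad
J[u]=\bE\left[\int_0^Tr(X_t^u,u_t)\,\dd t+g(X_T^u)\right].
\]
We write $V(t,x)$ for the value function and $V_0=V(0,x_0)=\inf_{\mathcal U}J$. Vectors and matrices carry the Euclidean (Frobenius) norm. The letters $C$ and $c$ denote positive \emph{universal} constants, which may change from line to line.

\begin{assumption}\label{as:1}
The data satisfy the following conditions.
\begin{enumerate}
\item $b$ and $r$ are bounded, continuous in $u$, and Lipschitz in $x$ uniformly in $u$. We set $\beta=\sup|b|$.
\item $|\sigma(x)-\sigma(y)|\le L|x-y|$ for all $x,y$, and $g$ is Lipschitz.
\end{enumerate}
\end{assumption}

An \emph{integrand} is a Borel map $z:[0,T]\times\R^d\to\R^m$ that is continuous in $x$ and has at most linear growth in $x$, uniformly in $t$. For an integrand $z$, put
\[
M^z[u]=\int_0^Tz(t,X_t^u)\cdot\dd W_t,\qquad
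J^z[u]=\int_0^Tr(X_t^u,u_t)\,\dd t+g(X_T^u)-M^z[u].
\]
Each $J^z[u]$ is defined up to a null set, so the precise meaning of~\eqref{eq:intro-dual} is
\[
v^z=\essinf_{u\in\mathbb U}J^z[u],\qquad \Vl(z)=\bE[v^z]\in[-\infty,\infty).
\]
If $u\mapsto J^z[u]$ has a version that is continuous for convergence in measure, then $v^z$ is the pointwise infimum of that version, because $\mathbb U$ is separable. We recall the standard duality facts in this notation.

\begin{proposition}\label{prop:dual}
Let Assumption~\ref{as:1} hold. For every integrand $z$, we have $v^z=\essinf_{u\in\mathcal U}J^z[u]$ and $\Vl(z)\le V_0$. If $V\in C^{1,2}([0,T]\times\R^d)$, then $z^*=\sigma^\top\nabla_xV$ is an integrand and $v^{z^*}=V_0$ almost surely. In that case, for every integrand $\zeta$,
\begin{equation}\label{eq:gap}
V_0-v^{z^*+\zeta}=\esssup_{u\in\mathcal U}\left\{M^\zeta[u]-\int_0^T\Delta(t,X_t^u,u_t)\,\dd t\right\},
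\end{equation}
where $\Delta=\nabla_xV\cdot b+r-\inf_U\{\nabla_xV\cdot b+r\}$ is nonnegative and bounded.
\end{proposition}

\begin{proof}
Every $u\in\mathcal U$ is a limit in $\dd t\otimes\bP$-measure of adapted step controls $u^n$, each with finitely many possible paths, and then $\bE\sup_t|X_t^{u^n}-X_t^u|^2\to0$; see~\cite[Section~3.2]{Krylov}. Hence $J^z[u^n]\to J^z[u]$ in probability. On the event that $u^n$ equals a given path $\hat u\in\mathbb U$, pathwise uniqueness and locality of the It\^o integral give $J^z[u^n]=J^z[\hat u]\ge v^z$. Thus $J^z[u]\ge v^z$, and taking expectations gives $J[u]\ge\Vl(z)$.

The function $V$ is Lipschitz in $x$, and it solves the HJB equation if it is $C^{1,2}$. It\^o's formula then gives $J^{z^*}[u]=V_0+\int_0^T\Delta\,\dd t$. This proves~\eqref{eq:gap} and $v^{z^*}\ge V_0$. Equality holds because $\bE[v^{z^*}]\le V_0$.
\end{proof}

When $V\in C^{1,2}$, we write $\Gap(\zeta)=V_0-\Vl(z^*+\zeta)\in[0,\infty]$. We measure errors uniformly in space and in mean square in time:
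\[
|\zeta|_\infty^2=\frac1T\int_0^T\sup_x|\zeta(t,x)|^2\,\dd t,\qquad
\mu_\zeta(h)^2=\frac1T\int_0^T\mu_{\zeta,t}(h)^2\,\dd t,
\]
where $\mu_{\zeta,t}(h)=\sup_{|x-y|\le h}|\zeta(t,x)-\zeta(t,y)|$. For a function $\mu\ge0$ and a length $R>0$, set
\[
[\mu]_R=\left(\int_0^R\Big(\frac{\mu(h)}{\sqrt h}\Big)^{4/3}\frac{\dd h}h\right)^{3/4},\qquad
\|\zeta\|_R=\frac{|\zeta|_\infty}{\sqrt R}+[\mu_\zeta]_R.
\]
Subdividing a segment shows that $\mu_\zeta$ is subadditive and that
\begin{equation}\label{eq:subadd}
|\zeta(t,x)-\zeta(t,y)|\le\big(1+|x-y|/h\big)\,\mu_{\zeta,t}(h).
\end{equation}
In particular $\mu_\zeta(h)\ge\mu_\zeta(R)h/(2R)$ for $h\le R$, so
\begin{equation}\label{eq:endpoint}
\mu_\zeta(R)/\sqrt R\le C[\mu_\zeta]_R.
\end{equation}

\section{A maximal inequality for the inner optimization problem}\label{sec:upper}

We first bound the information about the noise that an anticipatively chosen state carries at each spatial scale (Lemma~\ref{lem:entropy}). We then pair this bound with the oscillation of the integrand (Lemma~\ref{lem:pair}) and deduce Theorem~\ref{thm:main}.

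\subsection{An entropy inequality}

Let $\sigma$ be $L$-Lipschitz. Let $b^0,b^1,\dots,b^N$ be progressively measurable with $\bE\int_0^T|b_t^i|^2\dd t<\infty$, and let
\[
\dd X_t^i=b_t^i\,\dd t+\sigma(X_t^i)\,\dd W_t,\qquad X_0^i=x_0 .
\]
The index $0$ serves only as a reference. Let $p^1,\dots,p^N$ be martingales that sum to one and are bounded below by a positive constant. By martingale representation,
\[
\dd p_t^i=p_t^i\,\alpha_t^i\cdot\dd W_t,\qquad \bE\int_0^T|\alpha_t^i|^2\dd t<\infty,\qquad \sum_{i=1}^Np_t^i\alpha_t^i=0 .
\]
In the application, $p_t^i$ is essentially the conditional probability that the controller selects trajectory $i$, and $\alpha^i$ is the drift of $W$ given that selection. Define the mean speed $s\ge0$ by
\begin{equation}\label{eq:speed}
Ts^2=\bE\sum_{i=1}^Np_T^i\int_0^T|b_t^i-b_t^0|^2\dd t=\bE\int_0^T\sum_{i=1}^Np_t^i\,|b_t^i-b_t^0|^2\dd t .
\end{equation}

We work on an auxiliary probability space, with expectation $\EE$ and $L^q$ norms $\|\cdot\|_q$. On it, the triple $(t,\omega,i)$ has law $T^{-1}p_t^i(\omega)\,\dd t\,\bP(\dd\omega)$, and $(B_\tau)_{\tau\ge0}$ is an independent $d$-dimensional Brownian motion. We abbreviate the random variables $X_t^i$, $b_t^i$, $\alpha_t^i$, $\sigma(X_t^i)$ to $X$, $b$, $\alpha$, $\sigma$. Put
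\[
Y_\tau=X+B_\tau,\qquad \Pi_\tau=\EE[\,\cdot\mid\mathcal G_\tau],
\]
where $\mathcal G_\tau$ is generated by $t$, $\omega$ and $(Y_{\tau'})_{\tau'\ge\tau}$. These $\sigma$-fields decrease in $\tau$, so the functions
\[
A(\tau)=\|\Pi_\tau\alpha\|_2,\qquad a(h)=A(h^2/d)
\]
are bounded and nonincreasing. Thus $a(h)$ measures the part of $\alpha$ that can be inferred by observing the state with an error of size $h$.

\begin{lemma}\label{lem:entropy}
For every $R>0$,
\[
I_R:=\left(\int_0^Ra(h)^4\,h\,\dd h\right)^{1/4}\le C\big(\sqrt{ds}+dL\sqrt R\big).
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} We record some identities for Gaussian smoothing. Let $\gamma_\tau$ be the density of $B_\tau$. For fixed $(t,\omega)$ and a function $f$ of the index $i$, set
\[
\rho(y)=\sum_ip_t^i\gamma_\tau(y-X_t^i),\qquad
\bar f(y)=\frac1{\rho(y)}\sum_ip_t^if^i\gamma_\tau(y-X_t^i).
\]
Then $\rho$ is the conditional density of $Y_\tau$ given $(t,\omega)$. The increments of $B$ after $\tau$ are independent of $(t,\omega,i,B_\tau)$, so Bayes' formula gives $\Pi_\tau f=\bar f(Y_\tau)$. Let $\Cov_y$ denote covariance under the weights that define $\bar f(y)$. Differentiation gives
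\begin{equation}\label{eq:tweedie}
\nabla\bar f=\frac{\Cov_y(f,X)}\tau,\qquad
\nabla\log\rho=\frac{\bar X-y}\tau,\qquad
\nabla^2\log\rho=\frac{\Cov_y(X,X)}{\tau^2}-\frac{\mathrm{Id}}\tau .
\end{equation}
The functions $\bar f$, $\log\rho$ and their derivatives grow at most polynomially in $y$, while $\rho$ has Gaussian decay. This justifies all integrations by parts and differentiations under the integral below.

Both $\rho$ and $\rho\bar f$ solve the heat equation in $\tau$. Hence, for scalar $f$,
\[
\frac{\dd}{\dd\tau}\int\rho\bar f^{\,2}=-\int\nabla\bar f\cdot\nabla(\rho\bar f)+\int\bar f\,\nabla\bar f\cdot\nabla\rho=-\int\rho|\nabla\bar f|^2 .
\]
It follows that $\int_0^\infty\EE|\nabla\bar f(Y_\tau)|^2\dd\tau\le\|f\|_2^2$. Apply this to the components of $b-b_t^0$. Since $b_t^0$ does not depend on $i$, and $(\dv\bar b)^2\le d|\nabla\bar b|^2$, the function $D(\tau)=\EE[\dv\bar b(Y_\tau)]$ satisfies
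\begin{equation}\label{eq:square}
\int_0^\infty D(\tau)^2\,\dd\tau\le d\,s^2 .
\end{equation}

{\bf Step 2.} Fix $\tau>0$. We compute the drift in $t$ of $\mathcal E_t=\int\rho\log\rho\,\dd y$, which is a smooth function of $(p_t^i,X_t^i)_{i}$. All trajectories start at $x_0$, so $\mathcal E_0=\int\gamma_\tau\log\gamma_\tau$. Convexity of $x\log x$ and the bound $\rho\ge p_t^i\gamma_\tau(\cdot-X_t^i)$ give
\begin{equation}\label{eq:entbound}
\mathcal E_0-\log N\le\mathcal E_t\le\mathcal E_0 .
\end{equation}
Let $\sigma^k$ be the $k$-th column of $\sigma$, and let $\bar\alpha_k$ be the $k$-th component of $\bar\alpha$. It\^o's formula gives
\[
\dd\rho=\Big[-\dv\big(\rho(\bar b+\overline{\sigma\alpha})\big)+\tfrac12\nabla^2:\big(\rho\,\overline{\sigma\sigma^\top}\big)\Big]\dd t
+\sum_k\big[\rho\bar\alpha_k-\dv(\rho\bar\sigma^k)\big]\dd W_t^k .
\]
The drift of $\mathcal E_t$ is therefore
\[
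\int\rho\Big[(\bar b+\overline{\sigma\alpha})\cdot\nabla\log\rho+\tfrac12\overline{\sigma\sigma^\top}:\nabla^2\log\rho
+\tfrac12\sum_k\big(\bar\alpha_k-\dv\bar\sigma^k-\bar\sigma^k\cdot\nabla\log\rho\big)^2\Big].
\]
For a vector field $v$, two integrations by parts give
\begin{align*}
\int\rho\,(\dv v+v\cdot\nabla\log\rho)^2
&=-\int\rho\,v\cdot\nabla(\dv v+v\cdot\nabla\log\rho)\\
&=\int\rho\,\big[\Tr\big((\nabla v)^2\big)-v^\top(\nabla^2\log\rho)\,v\big].
\end{align*}
Expand the square in the drift, and use this identity with $v=\bar\sigma^k$ together with $\int\rho\,\bar b\cdot\nabla\log\rho=-\int\rho\dv\bar b$. The drift becomes $\int\rho\,G$, where
\[
G=\tfrac12|\bar\alpha|^2-\dv\bar b+G_1+G_2+G_3+G_4,
\]
\begin{align*}
G_1&=(\overline{\sigma\alpha}-\bar\sigma\bar\alpha)\cdot\nabla\log\rho,
&G_2&=-\sum_k\bar\alpha_k\dv\bar\sigma^k,\\
G_3&=\tfrac12\sum_k\Tr\big((\nabla\bar\sigma^k)^2\big),
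&G_4&=\tfrac12\big(\overline{\sigma\sigma^\top}-\bar\sigma\bar\sigma^\top\big):\nabla^2\log\rho .
\end{align*}
These four terms involve only the oscillation of $\sigma$, and they vanish when $\sigma$ is constant.

{\bf Step 3.} We estimate the four terms at $y=Y_\tau$. Put $\kappa=8dL$. We have $\|B_\tau\|_4^2=\sqrt{d(d+2)}\,\tau\le2d\tau$. Comparing $X$ with $Y_\tau$ and $\sigma(X)$ with $\sigma(Y_\tau)$, and using $\nabla\log\rho(Y_\tau)=-\Pi_\tau B_\tau/\tau$, we get
\begin{equation}\label{eq:L4}
\|X-\Pi_\tau X\|_4\le2\|B_\tau\|_4,\quad
\|\sigma-\Pi_\tau\sigma\|_4\le2L\|B_\tau\|_4,\quad
\|\nabla\log\rho(Y_\tau)\|_4\le\frac{\|B_\tau\|_4}\tau .
\end{equation}
By~\eqref{eq:tweedie}, \eqref{eq:L4} and H\"older's inequality, every term of $G(Y_\tau)$ is integrable. Since $\mathcal E$ is bounded, its local martingale part is dominated by an integrable variable and is a martingale. Hence, by~\eqref{eq:entbound},
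\begin{equation}\label{eq:Gneg}
\EE[G(Y_\tau)]=T^{-1}\big(\bE[\mathcal E_T]-\mathcal E_0\big)\le0 .
\end{equation}

Let $Q=\tau^{-1}\Pi_\tau\big(|\sigma-\Pi_\tau\sigma|\,|X-\Pi_\tau X|\big)$, so that $\|Q\|_2\le\kappa$. By~\eqref{eq:tweedie}, both $\sum_k|\nabla\bar\sigma^k|^2$ and $\sum_k(\dv\bar\sigma^k)^2$ are at most $Q^2$. Thus
\[
\EE[G_2]\ge-\kappa A(\tau),\qquad \EE[G_3]\ge-\kappa^2/2 .
\]
The matrix $\overline{\sigma\sigma^\top}-\bar\sigma\bar\sigma^\top$ is positive semidefinite and $\nabla^2\log\rho\ge-\mathrm{Id}/\tau$, so
\[
\EE[G_4]\ge-\frac{\|\sigma-\Pi_\tau\sigma\|_2^2}{2\tau}\ge-4dL^2\ge-\kappa^2/2 .
\]
The term $G_1$ involves the finer scales $\tau_n=4^{-n}\tau$. We have
\[
\EE[G_1]=\EE\big[\alpha\cdot(\sigma-\Pi_\tau\sigma)^\top\nabla\log\rho(Y_\tau)\big],\qquad
\sigma-\Pi_\tau\sigma=\sum_{n\ge1}\Pi_{\tau_n}(\sigma-\Pi_{\tau_{n-1}}\sigma).
\]
By~\eqref{eq:L4}, the series converges in $L^4$ and its $n$-th term has norm at most $4L2^{-n}\|B_\tau\|_4$. That term and $\nabla\log\rho(Y_\tau)$ are $\mathcal G_{\tau_n}$-measurable, so in its contribution we may replace $\alpha$ by $\Pi_{\tau_n}\alpha$. This gives $|\EE[G_1]|\le\kappa\sum_{n\ge1}2^{-n}A(\tau_n)$. Inserting the four bounds in~\eqref{eq:Gneg} yields
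\begin{equation}\label{eq:recursive}
\tfrac12A(\tau)^2\le D(\tau)+\kappa\sum_{n\ge0}2^{-n}A(4^{-n}\tau)+\kappa^2 .
\end{equation}

{\bf Step 4.} We absorb the finer scales. Since $\kappa2^{-n}A\le\frac1{12}3^{-n}A^2+3(3/4)^n\kappa^2$, inequality~\eqref{eq:recursive} implies
\[
\tfrac12A(\tau)^2\le D(\tau)+\frac1{12}\sum_{n\ge0}3^{-n}A(4^{-n}\tau)^2+13\kappa^2 .
\]
Let $F$ be the norm of $A^2$ in $L^2(0,R^2/d)$, which is finite because $A$ is bounded. The norm of $A(4^{-n}\,\cdot)^2$ in the same space is at most $2^nF$. Using~\eqref{eq:square} and $\sum_{n\ge0}(2/3)^n=3$, we obtain
\[
\tfrac12F\le\sqrt d\,s+\tfrac14F+13\kappa^2R/\sqrt d .
\]
The substitution $\tau=h^2/d$ gives $I_R^2=\sqrt{d/2}\,F\le C(ds+d^2L^2R)$.
\end{proof}

\subsection{Stability of the dual bound}

\begin{lemma}\label{lem:pair}
In the setting above, let $\zeta$ be an integrand with $[\mu_\zeta]_1<\infty$, and put
\[
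\Sigma=\bE\sum_{i=1}^Np_T^i\int_0^T\zeta(t,X_t^i)\cdot\dd W_t .
\]
\begin{enumerate}
\item For every $R>0$, we have $\Sigma\le CT(\sqrt{ds}+dL\sqrt R)\,\|\zeta\|_R$ whenever $\|\zeta\|_R<\infty$.
\item If $\sigma$ is constant, then $\Sigma\le CT\sqrt{ds}\,[\mu_\zeta]_{Ts}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Computing the covariation of $p^i$ with the It\^o integral gives $\Sigma=T\,\EE[\zeta(t,X)\cdot\alpha]$. Put $h_n=2^{-n}R$, $\tau_n=h_n^2/d$ and $\zeta_n=\zeta(t,Y_{\tau_n})$. The variable $t$ is uniform and independent of $B$, so~\eqref{eq:subadd} gives
\[
\|\zeta_n-\zeta_{n-1}\|_2\le2\mu_\zeta(h_{n-1}),\qquad \|\zeta_n-\zeta(t,X)\|_2\le2\mu_\zeta(h_n)\to0 .
\]
The difference $\zeta_n-\zeta_{n-1}$ is $\mathcal G_{\tau_n}$-measurable. For $h\in[h_{n+1},h_n]$ we have $\mu_\zeta(h_{n-1})\le4\mu_\zeta(h)$ and $a(h_n)\le a(h)$. Telescoping and then applying H\"older's inequality with exponents $4/3$ and $4$, we get
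\begin{equation}\label{eq:fine}
\EE\big[(\zeta(t,X)-\zeta_0)\cdot\alpha\big]\le2\sum_{n\ge1}\mu_\zeta(h_{n-1})\,a(h_n)
\le C\int_0^R\frac{\mu_\zeta(h)}{\sqrt h}\,\sqrt h\,a(h)\,\frac{\dd h}h\le C[\mu_\zeta]_RI_R .
\end{equation}
Monotonicity of $a$ also gives $a(R)\le2^{1/4}I_R/\sqrt R$. Since $\EE[\zeta_0\cdot\alpha]\le|\zeta|_\infty a(R)$, the first claim follows from Lemma~\ref{lem:entropy}.

Now let $\sigma$ be constant. If $s=0$, all trajectories coincide and $\Sigma=0$. Otherwise take $R=Ts$. We have $X_t^i-X_t^0=\int_0^t(b^i-b^0)$. The martingale property of $p^i$, the Cauchy--Schwarz inequality and~\eqref{eq:speed} give, for every $t$,
\[
\bE\sum_ip_t^i|X_t^i-X_t^0|^2=\bE\sum_ip_T^i|X_t^i-X_t^0|^2\le R^2 .
\]
Hence $\|\zeta_0-\zeta(t,X_t^0)\|_2\le3\mu_\zeta(R)$ by~\eqref{eq:subadd}. Also $\EE[\zeta(t,X_t^0)\cdot\alpha]=0$, because $\sum_ip^i\alpha^i=0$. By~\eqref{eq:endpoint},
\[
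\EE[\zeta_0\cdot\alpha]\le3\mu_\zeta(R)\,a(R)\le C[\mu_\zeta]_RI_R .
\]
Add this to~\eqref{eq:fine} and apply Lemma~\ref{lem:entropy} with $L=0$.
\end{proof}

\begin{theorem}[Maximal inequality over controls]\label{thm:main}
Let Assumption~\ref{as:1} hold, let $R>0$, and let $\zeta$ be an integrand with $\|\zeta\|_R<\infty$. Then
\begin{equation}\label{eq:main}
\bE\Big[\esssup_{u\in\mathcal U}M^\zeta[u]\Big]\le\mathcal B:=CT\big(\sqrt{d\beta}+dL\sqrt R\big)\|\zeta\|_R .
\end{equation}
Consequently, every integrand $z$ satisfies $\Vl(z)-\mathcal B\le\Vl(z+\zeta)\le\Vl(z)+\mathcal B$. If moreover $V\in C^{1,2}$, then
\[
0\le\Gap(\zeta)\le\mathcal B,\qquad \bE\big|v^{z^*+\zeta}-V_0\big|\le\mathcal B+\sqrt T\,|\zeta|_\infty .
\]
\end{theorem}

\begin{proof}
Take $u^1,\dots,u^N\in\mathcal U$, and let $\iota$ be the first index that maximizes $M^\zeta[u^i]$. For $0<\varepsilon<1$, set
\begin{equation}\label{eq:weights}
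p_t^i=(1-\varepsilon)\,\bP(\iota=i\mid\mathcal F_t)+\varepsilon/N .
\end{equation}
Apply Lemma~\ref{lem:pair} with $b^0=0$ and $b_t^i=b(X_t^{u^i},u_t^i)$. Then $s\le\beta$ and $\Sigma=(1-\varepsilon)\bE\max_iM^\zeta[u^i]$. Letting $\varepsilon\to0$ bounds the expectation of every finite maximum by $\mathcal B$. The essential supremum is an increasing limit of finite maxima, so~\eqref{eq:main} follows by monotone convergence.

Next, $v^{z+\zeta}\ge v^z-\esssup_uM^\zeta[u]$. This inequality and its analogue for $-\zeta$ give the bounds on $\Vl(z+\zeta)$. The choice $z=z^*$ bounds the gap. Finally, by~\eqref{eq:gap}, every $u\in\mathcal U$ satisfies
\[
\bE(v^{z^*+\zeta}-V_0)^+\le J[u]-V_0+\tfrac12\bE|M^\zeta[u]|\le J[u]-V_0+\tfrac12\sqrt T\,|\zeta|_\infty .
\]
Take the infimum over $u$ and use $|x|=2x^+-x$.
\end{proof}

The last estimate controls a single sample of the inner value, and hence any Monte Carlo average of such samples. The next statement covers Lipschitz networks, including those with ReLU activation. Its second part covers discontinuous approximations.

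\begin{corollary}\label{cor:lip}
Let Assumption~\ref{as:1} hold with $V\in C^{1,2}$, and let $\delta,\Lambda>0$. Let $z$ be Borel with $|z-z^*|\le\delta$ everywhere.
\begin{enumerate}
\item If $z-z^*$ is $\Lambda$-Lipschitz in $x$, then $V_0-\Vl(z)\le CT\big(\sqrt{d\beta\Lambda\delta}+dL\delta\big)$.
\item If $z^*$ is $\Lambda$-Lipschitz in $x$, then the spatial convolution $\tilde z=z*\gamma_\tau$ with $\tau=\delta^2/(d\Lambda^2)$ satisfies $V_0-\Vl(\tilde z)\le CT\big(d^{3/4}\sqrt{\beta\Lambda\delta}+dL\delta\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case take $R=\delta/\Lambda$, for which $\|z-z^*\|_R\le C\sqrt{\Lambda\delta}$. In the second case, write $\tilde z-z^*=(z-z^*)*\gamma_\tau+(z^**\gamma_\tau-z^*)$. This field is bounded by $2\delta$, and its Lipschitz constant is at most $\delta/\sqrt\tau+2\Lambda\le3\sqrt d\,\Lambda$. Apply the first case.
\end{proof}

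\section{Sharp estimates for additive noise}\label{sec:lower}

In this section $m=d$. A \emph{modulus} is a continuous, concave, nondecreasing function $\mu$ on $[0,\infty)$ that vanishes only at $0$. We say that $\zeta$ \emph{has modulus} $\mu$ if $|\zeta(t,x)-\zeta(t,y)|\le\mu(|x-y|)$ for all $t,x,y$.

\subsection{Construction of unfavorable errors}

The following proposition is a converse to the second part of Lemma~\ref{lem:pair}. The paths are sums of tent functions chosen scale by scale, as in~\cite{DW,OPW}.

\begin{proposition}\label{prop:lower}
Let $X^0$ be a continuous adapted process in $\R^d$, let $\mu$ be a modulus, and let $s>0$ and $0<\Theta<[\mu]_{Ts}\le\infty$. There are a smooth gradient field $\zeta$ with modulus $\mu$ and $|\zeta|\le\mu(Ts)$, and a finite set $\Phi$ of piecewise linear paths with $\phi(0)=\phi(T)=0$ and $|\dot\phi|\le s$, such that
\[
\bE\left[\max_{\phi\in\Phi}\int_0^T\zeta\big(t,X_t^0+\phi(t)\big)\cdot\dd W_t\right]\ge cT\sqrt{ds}\;\Theta .
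\]
\end{proposition}

\begin{proof}
We take $d=1$ until the last step.

{\bf Step 1.} We select the scales. For $j\ge0$ put $h_j=2^{-j}Ts/32$ and $w_j=(\mu(h_j)/\sqrt{h_j})^{4/3}$. Concavity gives
\begin{equation}\label{eq:scaling}
[\mu]_{\theta R}\le\sqrt\theta\,[\mu]_R\qquad(\theta\ge1).
\end{equation}
Hence $[\mu]_{Ts}\le C(\sum_jw_j)^{3/4}$, and we can fix $j_*$ such that $S=\sum_{j\le j_*}w_j$ satisfies $S^{3/4}\ge c\,\Theta$.

The indices $j\le j_*$ with $w_j\ge4^{-j}S/2$ have total weight at least $S/3$. Those in a suitable residue class modulo $4$ form a set $\mathcal I$ of weight at least $S/12$. Let
\[
\mathcal J=\{j\in\mathcal I:\ w_k\le2^{|k-j|/3}w_j\text{ for all }k\in\mathcal I\}.
\]
Given $i\in\mathcal I$, let $j$ maximize $2^{-|i-j|/3}w_j$ over $\mathcal I$. Then $w_i\le2^{-|i-j|/3}w_j$, and $j\in\mathcal J$ by the triangle inequality. Since $\sum_{n\in\mathbb Z}2^{-|n|/3}\le9$, it follows that
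\begin{equation}\label{eq:mass}
\sum_{j\in\mathcal J}w_j\ge S/108 .
\end{equation}
From now on, all scale indices belong to $\mathcal J$. If $i<j$, then $j-i\ge4$, and the definition of $\mathcal J$ gives
\[
\mu(h_j)\le\tfrac12\mu(h_i),\qquad \mu(h_i)/h_i\le\tfrac12\,\mu(h_j)/h_j .
\]
We sum these geometric series separately over $h_j\le h$ and $h_j>h$, and use that $\mu(h)/h$ is nonincreasing. This yields
\begin{equation}\label{eq:modsum}
\sum_j\mu(h_j)\min(2,h/h_j)\le6\mu(h),\qquad \sum_j\mu(h_j)\le2\mu(Ts).
\end{equation}

{\bf Step 2.} We define the paths. Put $s_j=\frac s8\sqrt{w_j/S}$, so that $\sum_js_j^2\le s^2/64$. The bound $w_j\ge4^{-j}S/2$ gives $2h_j/s_j\le T$. We can therefore choose $\ell_j\in\{2^{-k}T:k\ge0\}$ with
\[
2h_j/s_j\le\ell_j<4h_j/s_j .
\]
For $i<j$ we have $h_j/s_j\le2^{-5(j-i)/6}h_i/s_i\le h_i/(8s_i)$, and so $\ell_j\le\ell_i/4$. Divide $[0,T]$ into \emph{cells of level $j$} of length $\ell_j$. Let $\theta_j(t)=2\dist(t,\ell_j\mathbb Z)/\ell_j$, a tent of height one on each cell. Then $h_j|\dot\theta_j|\le s_j$.

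Given a sign $\epsilon_{j,I}\in\{-1,1\}$ for every cell $I$ of every level $j$, define $\phi=\sum_j\phi_j$ recursively. The path $\phi_{<j}=\sum_{i<j}\phi_i$ has constant slope on each cell of level $j$. Call the cell \emph{active} if this slope has absolute value at most $s/2$. Set $\phi_j=\epsilon_{j,I}h_j\theta_j$ on an active cell $I$, and $\phi_j=0$ on an inactive one. All subcells of an inactive cell are inactive, so $|\dot\phi|\le s/2+s/8\le s$. Let $\Phi$ be the set of paths obtained from all choices of signs.

If the signs are independent and symmetric, then for almost every $t$ the slopes $\dot\phi_j(t)$ are martingale differences in $j$. Hence $\bE|\dot\phi_{<j}(t)|^2\le s^2/64$, and each cell is active with probability at least $15/16$.

{\bf Step 3.} We prove the lower bound in a Gaussian model. Let $Z^j$ be independent complex Brownian motions whose real and imaginary parts are standard, and put
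\[
\Gamma(\phi)=\sum_j\mu(h_j)\operatorname{Re}\int_0^Te^{\ii\phi(t)/h_j}\,\dd Z_t^j .
\]
The integrands are Lipschitz, so these integrals are defined pathwise by integration by parts. We choose the signs recursively. Given $\phi_{<j}$, let $\tilde Z^j=\int_0^\cdot e^{\ii\phi_{<j}/h_j}\dd Z^j$, and let $\epsilon_{j,I}$ be the sign of the increment of $-\operatorname{Im}\tilde Z^j$ over $I$. The path $\phi_{<j}$ depends only on the $Z^i$ with $i<j$. By rotation invariance, the $\tilde Z^j$ are again independent complex Brownian motions. In particular the signs are independent and symmetric.

Condition on all the signs, which determine $\phi$. Then $\operatorname{Re}\tilde Z^j$ has mean zero, and the mean of $-\operatorname{Im}\tilde Z^j$ is linear on each cell $I$ with slope $\epsilon_{j,I}\sqrt{2/(\pi\ell_j)}$. Writing $\chi_j=(\phi-\phi_{<j})/h_j$, we get
\[
\bE\operatorname{Re}\int_0^Te^{\ii\phi/h_j}\dd Z^j=\bE\operatorname{Re}\int_0^Te^{\ii\chi_j}\dd\tilde Z^j
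=\sqrt{\frac2{\pi\ell_j}}\ \sum_I\bE\int_I\epsilon_{j,I}\sin\chi_j\,\dd t .
\]
On an inactive cell, $\chi_j=0$. On an active cell, $\epsilon_{j,I}\sin\chi_j\ge\sin\theta_j-\frac1{15}$, because $\sum_{k>j}h_k\le h_j/15$. The average of $\sin\theta_j$ over a cell is $1-\cos1>0.45$. The last display is therefore at least $cT/\sqrt{\ell_j}$. By the choice of $\ell_j$ and by~\eqref{eq:mass},
\begin{equation}\label{eq:gauss}
\bE\max_{\phi\in\Phi}\Gamma(\phi)\ge cT\sum_jw_j^{3/4}\sqrt{s_j}\ge cT\sqrt s\,S^{-1/4}\sum_jw_j\ge cT\sqrt s\;\Theta .
\end{equation}

{\bf Step 4.} We realize this model with a single Brownian motion. Put
\[
\eta_n(t,x)=\sum_j\mu(h_j)\cos\big(x/h_j+(j+1)nt\big),\qquad
Z^{j,n}=\sqrt2\int_0^\cdot e^{\ii(X_t^0/h_j+(j+1)nt)}\,\dd W_t .
\]
By~\eqref{eq:modsum}, $\eta_n$ has modulus $6\mu$ and is bounded by $2\mu(Ts)$. The bracket of $Z^{j,n}$ with its conjugate is $2t$. All other brackets among the $Z^{j,n}$ and their conjugates tend to zero almost surely, by the Riemann--Lebesgue lemma.

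Continuous local martingales that start at zero, and whose bracket matrices converge in probability to $t\,\mathrm{Id}$ for each $t$, converge in law to a standard Brownian motion~\cite[Chapter~7, Theorem~1.4]{EK}. Hence $(Z^{j,n})_j$ converges in law to $(Z^j)_j$ in the uniform topology. For each $\phi\in\Phi$,
\[
\sqrt2\int_0^T\eta_n(t,X_t^0+\phi(t))\,\dd W_t=\sum_j\mu(h_j)\operatorname{Re}\int_0^Te^{\ii\phi/h_j}\,\dd Z^{j,n}.
\]
The right side is a continuous function of $(Z^{j,n})_j$, and it is bounded in $L^2$ uniformly in $n$. So the expectation of its maximum over the finite set $\Phi$ converges to the left side of~\eqref{eq:gauss}. For large $n$, the field $\eta=\eta_n$ has expected maximum at least $cT\sqrt s\,\Theta$.

{\bf Step 5.} Let $d$ be arbitrary. For each coordinate $k$, let $\eta^k$ be the field that Step 4 gives for the $k$-th coordinates of $\sqrt d\,X^0$ and $W$. Set
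\[
\zeta^k(t,x)=\frac{\eta^k(t,\sqrt d\,x_k)}{12\sqrt d},
\]
and use the paths $d^{-1/2}(\phi^1,\dots,\phi^d)$ with each $\phi^k\in\Phi$. These paths have speed at most $s$. The field $\zeta$ is a smooth gradient with $|\zeta|\le\mu(Ts)$. For $h=|x-y|>0$,
\[
|\zeta(t,x)-\zeta(t,y)|^2\le\frac1{4d}\sum_k\mu\big(\sqrt d\,|x_k-y_k|\big)^2
\le\frac{\mu(h)^2}{4d}\sum_k\Big(1+\frac{\sqrt d\,|x_k-y_k|}h\Big)^2\le\mu(h)^2 .
\]
The maximum splits into $d$ one-dimensional maxima, each with expectation at least $cT\sqrt{s/d}\;\Theta$.
\end{proof}

\subsection{Bounded controls}

\begin{theorem}[Exact condition for convergence]\label{thm:sharp}
Let Assumption~\ref{as:1} hold with $V\in C^{1,2}$, constant $\sigma$, and $b(x,u)=b_0(x)+u$, where $U\subset\R^d$ contains a neighborhood of $0$. Let $\mu$ be a modulus.
\begin{enumerate}
\item If $[\mu]_1<\infty$, then $\Vl(z^*+\zeta_n)\to V_0$ for every sequence of integrands $\zeta_n$ that have modulus $\mu$ and tend to zero uniformly.
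\item If $[\mu]_1=\infty$, there are smooth gradient fields $\zeta_n$ that have modulus $\mu/n$ and tend to zero uniformly, such that $\Vl(z^*+\zeta_n)\to-\infty$. This applies to $\mu(h)=\sqrt h$.
\item If $b_0=r=g=0$ and $U=\{|u|\le\beta\}$, then
\[
cT\sqrt{d\beta}\,[\mu]_{\beta T}\le\sup\{\Gap(\zeta):\zeta\text{ has modulus }\mu\}\le CT\sqrt{d\beta}\,[\mu]_{\beta T}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, $\mu_{\zeta_n}\le\min(\mu,2\sup|\zeta_n|)$. Dominated convergence gives $[\mu_{\zeta_n}]_1\to0$, and Theorem~\ref{thm:main} applies with $R=1$.

For the lower bounds, let $X^0$ be the state under the zero control, and let $K_0$ be the Lipschitz constant of $b_0$. Choose $s>0$ such that $U$ contains the ball of radius $(1+K_0T)s$. If $\phi(0)=0$ and $|\dot\phi|\le s$, the control $u=\dot\phi+b_0(X^0)-b_0(X^0+\phi)$ belongs to $\mathcal U$ and has state $X^0+\phi$. By~\eqref{eq:gap}, the field of Proposition~\ref{prop:lower} satisfies
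\[
\Gap(\zeta)\ge cT\sqrt{ds}\,\Theta-T\sup\Delta .
\]
In the second case, apply this to the modulus $\mu/n$, for which $\Theta$ can be arbitrarily large. In the third case $\Delta=0$ and we can take $s=\beta$, which gives the lower bound. The upper bound follows from the proof of Theorem~\ref{thm:main}, using the second part of Lemma~\ref{lem:pair}.
\end{proof}

For $\mu(h)=\min(h,1)$ and $\beta T\ge1$, the fields in the third case are bounded by one, are $1$-Lipschitz, and have gap at least $cT\sqrt{d\beta}$. Thus the factor $T\sqrt{d\beta}$ in Theorem~\ref{thm:main} cannot be improved.

\begin{remark}
The failure at $C^{1/2}$ does not require oscillation in time. Consider the third case with $d=\sigma=\beta=T=1$ and $\mu(h)=\sqrt h$. In Step 4 of Proposition~\ref{prop:lower}, drop the phases $(j+1)nt$ and replace $X^0$ by $x+\sqrt n\,W$. The brackets that must vanish now have the form $2\int_0^\cdot e^{\ii\nu(x+\sqrt nW_t)}\dd t$ with $\nu\ne0$, and they tend to zero in $L^2$ uniformly in $x$. So for every $\Theta$ there is a smooth bounded $\eta(x)$ with modulus $6\sqrt h$ whose expected maximum is at least $c\,\Theta$, for all $x$ and all large $n$. Put $\zeta_n(x)=n^{-1/2}\eta(nx)$, and concatenate rescaled paths from $\Phi$ on the intervals $[k/n,(k+1)/n]$. By Brownian scaling, each interval contributes at least $c\,\Theta/n$. Hence $\Gap(\zeta_n)\ge c\,\Theta$, although $\zeta_n\to0$ uniformly with modulus $6\sqrt h$.
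\end{remark}

\subsection{Quadratic control costs}

When deviations from the optimal feedback have a quadratic cost, the controller exploits a small error only at a small speed. This improves the rate.

\begin{assumption}\label{as:2}
The data satisfy the following conditions.
\begin{enumerate}
\item $\sigma$ is a constant, possibly singular, matrix, $U=\R^d$, and controls satisfy $\bE\int_0^T|u_t|^2\dd t<\infty$.
\item $b(x,u)=b_0(x)+u$ and $r(x,u)=r_0(x)+\lambda|u|^2$, where $\lambda>0$, $b_0$ is Lipschitz, and $r_0,g$ are continuous with at most quadratic growth.
\item $V\in C^{1,2}([0,T]\times\R^d)$ solves the HJB equation, and the optimal drift $b^*=b_0-\nabla_xV/(2\lambda)$ is $K$-Lipschitz in $x$.
\end{enumerate}
\end{assumption}

Under this assumption $z^*$ is an integrand. Identity~\eqref{eq:gap} holds by the same proof, with step controls converging in $L^2$, and completing the square gives
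\[
\Delta(t,x,u)=\lambda\,|b(x,u)-b^*(t,x)|^2 .
\]

\begin{theorem}[The worst duality gap]\label{thm:quad}
Let Assumption~\ref{as:2} hold and let $\mu$ be a modulus. Define
\[
\mathcal W(\mu)=T\sup_{s>0}\big\{\sqrt{ds}\,[\mu]_{Ts}-\lambda s^2\big\}\in(0,\infty].
\]
Then
\[
\frac{c}{(1+KT)^2}\,\mathcal W(\mu)\le\sup\{\Gap(\zeta):\zeta\text{ has modulus }\mu\}\le Ce^{2KT}\,\mathcal W(\mu).
\]
The lower bound remains valid if $\zeta$ is restricted to smooth bounded gradient fields with $|\zeta|\le\sup\mu$.
\end{theorem}

\begin{proof}
Put $\psi(s)=\sqrt{ds}\,[\mu]_{Ts}$. By~\eqref{eq:scaling}, $\psi(s)/s$ is nonincreasing. For $\theta_1,\theta_2\ge1$, the substitution $s=\theta_1\theta_2^2s'$ therefore gives
\begin{equation}\label{eq:rescale}
T\sup_s\{\theta_1\psi(s)-\lambda s^2/\theta_2^2\}\le\theta_1^2\theta_2^2\,\mathcal W(\mu).
\end{equation}
For $0<\theta_1,\theta_2\le1$ it gives the reverse inequality.

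Let $X^0$ be the optimal state, with drift $b_t^0=b^*(t,X_t^0)$. For a control $u$, put $\phi=X^u-X^0$ and $q_t=b(X_t^u,u_t)-b^*(t,X_t^u)$. Then $|\dot\phi-q|\le K|\phi|$. Gronwall's lemma bounds $|\dot\phi|$ by $|q|$ plus the convolution of $|q|$ with $Ke^{Kt}$. By Young's inequality, $\int_0^T|\dot\phi|^2\le e^{2KT}\int_0^T|q|^2$. Hence~\eqref{eq:gap} gives
\[
\Gap(\zeta)\le\bE\esssup_u\Big\{M^\zeta[u]-\lambda e^{-2KT}\int_0^T|b(X_t^u,u_t)-b_t^0|^2\dd t\Big\}.
\]
For the upper bound we may assume $[\mu]_1<\infty$. Take finitely many controls, let $\iota$ maximize the expression in braces, and use the weights~\eqref{eq:weights}. By~\eqref{eq:speed} and the second part of Lemma~\ref{lem:pair}, the weighted expectation of this expression is at most $T\{C\psi(s)-\lambda e^{-2KT}s^2\}$. By~\eqref{eq:rescale}, this is at most $Ce^{2KT}\mathcal W(\mu)$. Let $\varepsilon\to0$ and pass to the essential supremum.

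Conversely, let $\phi$ be a deterministic path with $\phi(0)=0$ and $|\dot\phi|\le s$. The admissible control $u=\dot\phi+b^0-b_0(X^0+\phi)$ has state $X^0+\phi$ and satisfies $|q|\le(1+KT)s$. By Proposition~\ref{prop:lower}, the supremum of the gaps is at least $T\{c\,\psi(s)-\lambda(1+KT)^2s^2\}$ for every $s>0$. The reverse form of~\eqref{eq:rescale} completes the proof.
\end{proof}

\begin{remark}\label{rem:rates}
Write $\asymp$ for equality up to constant factors. For $\mu(h)=\Lambda h^\nu$ with $\frac12<\nu\le1$, direct integration gives $[\mu]_R\asymp\Lambda R^{\nu-1/2}$. Hence, with constants depending only on $\nu$,
\[
\mathcal W(\mu)\asymp T\big(d\,\Lambda^2T^{2\nu-1}\lambda^{-\nu}\big)^{1/(2-\nu)}.
\]
The gap is thus quadratic in the Lipschitz norm of the error. Its order decreases to $4/3$ as $\nu\downarrow\frac12$, and $\mathcal W(\mu)=\infty$ for $0<\nu\le\frac12$. For $\mu(h)=\min(\delta,\Lambda h)$ we have $[\mu]_R\asymp\min(\Lambda\sqrt R,\sqrt{\Lambda\delta})$, and so, with universal constants,
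\begin{equation}\label{eq:liprate}
\mathcal W(\mu)\asymp\min\big\{d\,\Lambda^2T^2/\lambda,\ T(d\Lambda\delta)^{2/3}\lambda^{-1/3}\big\}.
\end{equation}
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{The linear quadratic benchmark}

The first example in~\cite{LY} has $T=1$, drift $2u$, running cost $|u|^2$ and $\sigma=\sqrt2\,\mathrm{Id}$. Its terminal cost is quadratic, with Hessian $P$ satisfying $0\le P\le4\,\mathrm{Id}$. The Hessian of $V$ is $P(\mathrm{Id}+2(1-t)P)^{-1}$. With $2u$ as the control, Assumption~\ref{as:2} holds with $\lambda=1/4$ and $K=8$ in every dimension.

Consider errors $\zeta$ that are bounded by $\delta$ and $\Lambda$-Lipschitz in $x$, where $\delta\le\sqrt d\,\Lambda^2$. The feedback control $\hat u=-(z^*+\zeta)/\sqrt2$ has $\Delta=|\zeta|^2/2$. Together with Theorem~\ref{thm:quad} and~\eqref{eq:liprate}, this gives
\[
J[\hat u]-V_0\le\frac{\delta^2}2,\qquad \sup_\zeta\Gap(\zeta)\asymp(d\Lambda\delta)^{2/3},
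\]
with universal constants. A wide interval between the two bounds can therefore be due almost entirely to the lower bound, and it can widen with $d$ at fixed accuracy.

\subsection{Systems of interacting agents}

Consider $n$ agents in $\R^{d_0}$, each with drift bounded by $\beta_0$, and a cost averaged over the agents. Suppose that the joint problem satisfies Assumption~\ref{as:1} with constant $\sigma$ and $V\in C^{1,2}$. Suppose also that the error has the mean field form
\[
\zeta(t,x)=\frac1n\big(\xi(t,x_k,\pi_x)\big)_{k\le n},\qquad \pi_x=\frac1n\sum_k\delta_{x_k},
\]
where $|\xi|\le\delta$ and $\xi$ is $\Lambda$-Lipschitz in the state and in the measure for the $2$-Wasserstein distance. Then $d=nd_0$ and $\beta\le\sqrt n\,\beta_0$. The field $\zeta$ is bounded by $\delta/\sqrt n$ and is $(2\Lambda/n)$-Lipschitz. Corollary~\ref{cor:lip} gives
\[
\Gap(\zeta)\le CT\sqrt{d_0\beta_0\Lambda\delta},
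\]
uniformly in the number of agents and without any convexity assumption.

\subsection{Mean-square accuracy in high dimension}

The norm in Theorem~\ref{thm:main} is uniform in space, whereas primal methods are trained in mean square. The next example shows that the two cannot be exchanged at polynomial cost.

\begin{proposition}\label{prop:L2}
Let $\sigma=\mathrm{Id}$, $b(x,u)=u$, $U=\{|u|\le1\}$, $r=g=0$, $x_0=0$ and $T=1$. For every $d$ there is an integrand $\zeta$, bounded by $180d$ and $720d^{3/2}$-Lipschitz in $x$, such that
\[
\sup_{u\in\mathcal U}\bE\int_0^1|\zeta(t,X_t^u)|^2\dd t\le60\,(3/4)^d\qquad\text{and}\qquad\Gap(\zeta)\ge1 .
\]
\end{proposition}

\begin{proof}
Let $\mathcal L=d^{-1/2}\mathbb Z^d$, $\ell=(30d)^{-2}$ and $t_0=1-\ell$. Let $\dist_\infty$ be the distance in the maximum norm and $e_1$ the first basis vector. Put
\[
f(x)=\big(1-4\sqrt d\,\dist_\infty(x,\mathcal L)\big)^+,\qquad
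\zeta(t,x)=6\ell^{-1/2}\,\mathbf 1_{[t_0,1]}(t)\,f(x)\,e_1 .
\]
The function $f$ takes values in $[0,1]$ and is $4\sqrt d$-Lipschitz, which gives the stated bounds on $\zeta$.

Modulo one, a Gaussian variable of variance at least $1/2$ has density at most $1+2\sum_{n\ge1}e^{-\pi^2n^2}<9/8$. Hence $\bP(f(W_t)\ne0)\le(9/16)^d$ for $t\ge t_0$. Since $|u|\le1$, Girsanov's theorem and the Cauchy--Schwarz inequality give $\bP(f(X_t^u)\ne0)\le\sqrt e\,(3/4)^d$ for every $u\in\mathcal U$. The first inequality follows because $36\sqrt e<60$.

For $|y|\le1/2$, let $I(y)=\int_{t_0}^1f(W_t+y)\,\dd W_t^1$. The control equal to $y/t_0$ before $t_0$ and to zero afterwards has $M^\zeta[u]=6\ell^{-1/2}I(y)$. By locality and approximation with finitely valued variables, the bound $6\ell^{-1/2}I(y)\le\esssup_uM^\zeta[u]$ extends to $\mathcal F_{t_0}$-measurable $y$ with $|y|\le1/2$.

Every point lies within Euclidean distance $1/2$ of $\mathcal L$ and of $\mathcal L+e_1/(2\sqrt d)$. We can therefore choose two such variables $y_0,y_1$ with $f(W_{t_0}+y_k)=k$. Let $\xi=W_1^1-W_{t_0}^1$. It\^o's isometry gives
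\[
\bE|I(y_k)-k\xi|^2\le16d\cdot d\ell^2/2\le\ell/100 .
\]
Hence $\bE\max(I(y_0),I(y_1))\ge\bE[\xi^+]-\sqrt\ell/5\ge\sqrt\ell/6$. Since $\Delta=0$, identity~\eqref{eq:gap} gives $\Gap(\zeta)\ge1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For bounded controlled drifts and Lipschitz diffusion coefficients, the dual bound is Lipschitz continuous in the martingale integrand for the norm of $B^{1/2}_{\infty,4/3}$, with a constant at most linear in the dimension and the horizon. For additive noise and controls acting in every direction, no weaker condition on the modulus of continuity guarantees convergence. These guarantees ask a primal network to be accurate uniformly in space and to have controlled oscillation. When $z^*$ is Lipschitz, smoothing provides the second property, but mean-square accuracy cannot replace the first.

Three questions remain open here: the optimal dependence on $d$ of the term caused by multiplicative noise, the analogue of Theorem~\ref{thm:quad} for state-dependent $\sigma$, and estimates with polynomial constants for the Wong--Zakai approximation used in~\cite{LY}.

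\end{document}
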